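\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=0.9in]{geometry}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{coro}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}

\begin{document}

\title[Optimal robustness of dimensionality reduction]{Optimal Robustness of Dimensionality Reduction under Arbitrary Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many coordinates a random dimensionality reduction can afford to lose to an adversary. For Gaussian matrices and small distortion $\epsilon$, Han and Xu found the largest admissible erasure ratio up to multiplicative constants. We first compute this ratio exactly for every $0<\epsilon<1$. We then solve the same problem over all random maps, linear or not. For every distortion interval and every erasure ratio, a suitably scaled Gaussian matrix has the best possible failure exponent when the ambient dimension is large. As $\epsilon\to0^+$, the scaling doubles the admissible erasure ratio. The main step is a large deviation comparison for trimmed sums of squares of Gaussian vectors with arbitrary covariance.
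\end{abstract}

\maketitle

\section{Introduction and Motivations}

Suppose that data in $\R^n$ are mapped at random into $\R^m$, and that an adversary who sees the map and the data deletes a proportion $\beta$ of the coordinates. This paper asks how large $\beta$ can be if distances are to survive, and which random map tolerates the most.

We use the setting of Han and Xu \cite{HX}. The letter $A$ denotes an $m\times n$ matrix with i.i.d.\ $\cN(0,1)$ entries, $x_0\in\R^n$ is a unit vector, and $g\sim\cN(0,1)$. For $y\in\R^m$ and $T\subseteq\{1,\ldots,m\}$, let $y_T$ be the restriction of $y$ to $T$. For $0\le\beta<1$ and $0\le\theta\le\omega\le\infty$, put
\[
\cG_{[\theta,\omega],\beta}:=\Big\{y\in\R^m:\ \theta\le\tfrac1{|T|}\|y_T\|^2\le\omega\ \text{ whenever }|T^c|\le\beta m\Big\},
\qquad \Omega_{[\theta,\omega],\beta}:=\{Ax_0\in\cG_{[\theta,\omega],\beta}\}.
\]
A ring over a symbol, as in $\mathring\cG$ or $\mathring\Omega$, means that the factor $\frac1{|T|}$ is replaced by $\frac1m$.

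Without erasures, $\PP(\Omega_{[1-\epsilon,1+\epsilon],0}^c)\le2e^{-(\epsilon^2/4-\epsilon^3/6)m}$ for $0<\epsilon<1$ (see \cite{Ach}), and this yields the Johnson--Lindenstrauss lemma \cite{JL}. Given $0<\alpha<1$, the largest erasure ratio that retains a fraction $\alpha$ of this exponent is
\[
\beta^{\max}_{\epsilon,\alpha}:=\sup\big\{\beta:\ \PP(\Omega^c_{[1-\epsilon,1+\epsilon],\beta})\le3e^{-E_{\epsilon,\alpha}m}\text{ for all }m\in\N\big\},
\qquad E_{\epsilon,\alpha}:=\alpha\Big(\frac{\epsilon^2}4-\frac{\epsilon^3}6\Big).
\]
The main result of Han and Xu \cite[Theorem~1.1]{HX} is that, for sufficiently small $\epsilon$ and an absolute constant $C$,
\begin{equation}\label{HX}
\frac{1-\sqrt\alpha}{32}\,\frac{\epsilon}{\ln\frac1\epsilon}<\beta^{\max}_{\epsilon,\alpha},\ \mathring\beta^{\max}_{\epsilon,\alpha}<C\,\frac{\epsilon}{\ln\frac1\epsilon}.
\end{equation}

The upper bound in \eqref{HX} comes from the largest entries of a Gaussian vector, so one may hope that another construction does better. By a \emph{random map} we mean any random function $F:\R^n\to\R^m$ that is jointly measurable in its argument and its randomness. Neither linearity nor continuity is assumed. Define
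\begin{align*}
\delta_{m,n}(\theta,\omega,\beta)&:=\inf_F\ \sup_{p\ne q}\ \PP\Big\{\frac{F(p)-F(q)}{\|p-q\|}\notin\cG_{[\theta,\omega],\beta}\Big\},\\
\beta^{\opt}_{\epsilon,\alpha}&:=\sup\big\{\beta:\ \delta_{m,n}(1-\epsilon,1+\epsilon,\beta)\le3e^{-E_{\epsilon,\alpha}m}\text{ for all }m,n\in\N\big\}.
\end{align*}
We address two problems.

\begin{enumerate}[{\bf Problem} 1:]
\item What is the exact value of $\beta^{\max}_{\epsilon,\alpha}$?
\item What is $\beta^{\opt}_{\epsilon,\alpha}$? More generally, at what exponential rate does $\delta_{m,n}$ decay, and which maps attain that rate?
\end{enumerate}

Let us describe what is known. Erasure robustness of random matrices has been studied in compressed sensing \cite{DLBB}, frame theory \cite{FM,W} and phase retrieval \cite{VX}, and Lu \cite{Lu} treated Bernoulli matrices. We are not aware of an earlier sharpening of \eqref{HX}. For the smallest singular value over all row submatrices of a given size, sharp constants for matrices with unit rows are treated by Colbrook and Stepaniants \cite[Section~7]{CS}. Our concern is the exponent of the failure probability.

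Optimality over all random \emph{matrices} is well understood when $\beta=0$. Failure probability $\delta$ requires order $\epsilon^{-2}\ln\frac1\delta$ rows \cite{JW,KMN}, and Burr, Gao and Knoll \cite{BGK} showed that the leading constant is $4$. Scaled orthogonal projections are exactly optimal; see \cite[Proposition~35]{Naor} and \cite{Sk}. When $\beta=0$, a singular value decomposition reduces any matrix to a diagonal one. This reduction is lost when $\beta>0$, because $\cG_{[\theta,\omega],\beta}$ is not invariant under rotations.

Our answers are expressed through two functions defined by one-dimensional Gaussian integrals. For $a,b>0$, let
\begin{align}
I(\beta,a)&:=\sup_{\lambda\ge0,\ t\ge0}\Big(-\lambda(a+\beta t)-\ln\E e^{-\lambda\min(g^2,t)}\Big),&&0<\beta<1,\label{I}\\
J(\beta,b)&:=\sup_{0\le\lambda<1/2,\ t\ge0}\Big(\lambda(b+\beta t)-\ln\E e^{\lambda\max(g^2,t)}\Big),&&0\le\beta<1.\label{J}
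\end{align}
Then set
\begin{gather*}
R_\beta(\theta,\omega):=\min\big\{I(\beta,(1-\beta)\theta),\,J(\beta,(1-\beta)\omega)\big\},\qquad
\mathring R_\beta(\theta,\omega):=\min\big\{I(\beta,\theta),\,J(0,\omega)\big\},\\
R^*_\beta(\theta,\omega):=\max_{s>0}R_\beta(\theta/s,\omega/s),\qquad
\mathring R^*_\beta(\theta,\omega):=\max_{s>0}\mathring R_\beta(\theta/s,\omega/s).
\end{gather*}

\begin{theo}\label{thm:ratio}
Let $0<\epsilon<1$ and $0<\alpha<1$. Then $\beta^{\max}_{\epsilon,\alpha}$ and $\beta^{\opt}_{\epsilon,\alpha}$ are the unique solutions $\beta\in(0,1)$ of
\begin{equation}\label{roots}
R_\beta(1-\epsilon,1+\epsilon)=E_{\epsilon,\alpha}\qquad\text{and}\qquad R^*_\beta(1-\epsilon,1+\epsilon)=E_{\epsilon,\alpha},
\end{equation}
respectively. For fixed $\alpha$ and $\epsilon\to0^+$,
\begin{equation}\label{asymp}
\beta^{\max}_{\epsilon,\alpha}\sim\frac{1-\sqrt\alpha}{2}\,\frac{\epsilon}{\ln\frac1\epsilon},\qquad
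\beta^{\opt}_{\epsilon,\alpha}\sim(1-\sqrt\alpha)\,\frac{\epsilon}{\ln\frac1\epsilon}.
\end{equation}
The same statements hold for the ringed quantities.
\end{theo}

Thus the true constant in \eqref{HX} is $16$ times the lower bound there. A further factor $2$ is available by changing the map, and no more. Theorem~\ref{thm:ratio} is deduced from the next result, which covers all erasure ratios and all distortion intervals.

\begin{theo}\label{thm:exp}
Let $0<\beta<1$ and $0<\theta<\omega<\infty$.
\begin{enumerate}
\item[{\rm(i)}] We have $\PP(\Omega^c_{[\theta,\omega],\beta})\le2e^{-R_\beta(\theta,\omega)m}$ for all $m$, and $-\frac1m\ln\PP(\Omega^c_{[\theta,\omega],\beta})\to R_\beta(\theta,\omega)$ as $m\to\infty$.
\item[{\rm(ii)}] For some $s=s(\theta,\omega,\beta)$, the map $F=\sqrt sA$ gives $\delta_{m,n}(\theta,\omega,\beta)\le2e^{-R^*_\beta(\theta,\omega)m}$ for all $m,n$. No random map has a better exponent:
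\begin{equation}\label{optexp}
-\frac1m\ln\delta_{m,n}(\theta,\omega,\beta)\longrightarrow R^*_\beta(\theta,\omega)\qquad\text{as }m\to\infty\text{ and }n/m\to\infty.
\end{equation}
\end{enumerate}
The same statements hold for the ringed quantities.
\end{theo}

Some condition on $n$ is needed in \eqref{optexp}, since $\delta_{m,1}=0$. We do not determine the optimal exponent when $n/m$ stays bounded.

To say when these exponents are positive, define $q_\beta\ge0$ by $\PP\{|g|>q_\beta\}=\beta$, and put
\[
a_\beta:=\E\big[g^2;\,|g|\le q_\beta\big]=1-\beta-\sqrt{2/\pi}\,q_\beta e^{-q_\beta^2/2},\qquad b_\beta:=\E\big[g^2;\,|g|>q_{1-\beta}\big].
\]
In particular $b_0=1$. Our first corollary is a robust Johnson--Lindenstrauss lemma whose distributional form has the optimal leading constant.

\begin{coro}\label{cor:JL}
Let $0<\beta<1$ and $0<\theta<\omega<\infty$, and write $R^*=R^*_\beta(\theta,\omega)$. Let $m(\delta)\in\N\cup\{\infty\}$ be the least $m$ such that $\delta_{m,n}(\theta,\omega,\beta)\le\delta$ for every $n$. Then $R^*>0$ if and only if $\omega/\theta>b_\beta/a_\beta$, and
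\[
\lim_{\delta\to0^+}\frac{m(\delta)}{\ln(1/\delta)}=\frac1{R^*}\in(0,\infty].
\]
If $N\ge2$ and $R^*m>\ln(N(N-1))$, then for any $p_1,\ldots,p_N\in\R^n$ there is a matrix $B\in\R^{m\times n}$ with
\[
\theta\|p_j-p_k\|^2\le\tfrac1{|T|}\|(Bp_j-Bp_k)_T\|^2\le\omega\|p_j-p_k\|^2\qquad\text{for all }j,k\text{ and }|T^c|\le\beta m.
\]
For $[\theta,\omega]=[1-\epsilon,1+\epsilon]$ and $\beta=c\epsilon/\ln\frac1\epsilon$ with $0<c<1$ fixed, $1/R^*\sim4(1-c)^{-2}\epsilon^{-2}$ as $\epsilon\to0^+$.
\end{coro}

Han and Xu also estimated the supremum $\theta^{\max}_\beta$ of those $\theta$ for which some $\alpha>0$ satisfies $\PP(\Omega^c_{[\theta,\infty],\beta})\le e^{-\alpha m}$ for all $m$, and the analogous infimum $\omega^{\min}_\beta$ for the intervals $[0,\omega]$.

\begin{coro}\label{cor:const}
Let $0<\beta<1$ and $\alpha,\theta,\omega>0$. The bound $\PP(\Omega^c_{[\theta,\infty],\beta})\le e^{-\alpha m}$ holds for all $m$ if and only if $I(\beta,(1-\beta)\theta)\ge\alpha$. The bound $\PP(\Omega^c_{[0,\omega],\beta})\le e^{-\alpha m}$ holds for all $m$ if and only if $J(\beta,(1-\beta)\omega)\ge\alpha$. For $\mathring\Omega$ the conditions are $I(\beta,\theta)\ge\alpha$ and $J(0,\omega)\ge\alpha$. Hence
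\[
\theta^{\max}_\beta=\frac{a_\beta}{1-\beta},\qquad\omega^{\min}_\beta=\frac{b_\beta}{1-\beta},\qquad\mathring\theta^{\max}_\beta=a_\beta,\qquad\mathring\omega^{\min}_\beta=1.
\]
\end{coro}

The upper estimate for $\mathring\omega^{\min}_\beta$ in \cite[Theorem~1.4]{HX} is smaller than $1$ for $\beta$ near $1$. Its proof considers only sets with $|T^c|=\lfloor\beta m\rfloor$, whereas the definition also admits $T^c=\emptyset$.

For i.i.d.\ samples, large deviations of trimmed means go back to Groeneboom, Oosterhoff and Ruymgaart \cite{GOR}. Theorem~\ref{thm:exp}(i) and Corollary~\ref{cor:const} are of this classical type. The principal new assertion is the converse \eqref{optexp}, which rests on a comparison for \emph{dependent} coordinates. For $y\in\R^m$, define the trimmed sums
\[
L_\beta(y):=\min_w\frac1m\sum_{j=1}^mw_jy_j^2,\qquad U_\beta(y):=\max_w\frac1m\sum_{j=1}^mw_jy_j^2,
\]
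where $w$ ranges over the vectors in $[0,1]^m$ with $\sum_jw_j=(1-\beta)m$.

\begin{theo}\label{thm:comp}
Let $a,b,\eta>0$ and $0\le\beta<1$. There is $m_0=m_0(a,b,\eta,\beta)$ such that the following hold for every $m\ge m_0$ and every centered Gaussian vector $y\in\R^m$.
\begin{enumerate}
\item[{\rm(i)}] If $\beta>0$ and $\E\|y\|^2\le m$, then $\PP\{L_\beta(y)<a\}\ge e^{-(I(\beta,a)+\eta)m}$.
\item[{\rm(ii)}] If $\E\|y\|^2\ge m$, then $\PP\{U_\beta(y)>b\}\ge e^{-(J(\beta,b)+\eta)m}$.
\end{enumerate}
If $y$ has i.i.d.\ $\cN(0,1)$ entries, these probabilities are at most $e^{-I(\beta,a)m}$ and $e^{-J(\beta,b)m}$ for every $m$.
\end{theo}

So, on the exponential scale and for a given total variance, i.i.d.\ coordinates make both tails smallest at once. A different comparison, for the \emph{expectation} of $L_\beta$, was obtained by Litvak and Tikhomirov \cite{LT} in connection with the Mallat--Zeitouni conjecture.

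The paper is organized as follows. Section~\ref{sec:aux} collects the tools. Section~\ref{sec:comp} proves Theorem~\ref{thm:comp}. Section~\ref{sec:maps} reduces arbitrary random maps to matrices and proves Theorems~\ref{thm:exp} and~\ref{thm:ratio}. The corollaries are proved in Section~\ref{sec:cor}.

\section{Auxiliary Results}\label{sec:aux}

We begin with standard properties of trimmed sums. The first formula in \eqref{dual} is also used in \cite[Section~7]{CS}.

\begin{lem}\label{lem:trim}
Let $0\le\beta<1$.
\begin{enumerate}
\item[{\rm(i)}] For $y\in\R^m$,
\begin{equation}\label{dual}
L_\beta(y)=\max_{t\ge0}\Big(\frac1m\sum_j\min(y_j^2,t)-\beta t\Big),\qquad
U_\beta(y)=\min_{t\ge0}\Big(\frac1m\sum_j\max(y_j^2,t)-\beta t\Big).
\end{equation}
The functions $\sqrt{mL_\beta}$ and $\sqrt{mU_\beta}$ are $1$-Lipschitz. The function $U_\beta$ is even and convex, and $U_\beta(y)\ge(1-\beta)\|y\|^2/m$.
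\item[{\rm(ii)}] Let $X\ge0$ be integrable and $t\ge0$. If $\PP\{X>t\}=\beta$, then $\E\min(X,u)-\beta u$ attains its maximum over $u\ge0$ at $u=t$, with value $\E[X;X\le t]$. If $\PP\{X\le t\}=\beta$, then $\E\max(X,u)-\beta u$ attains its minimum at $u=t$, with value $\E[X;X>t]$.
\item[{\rm(iii)}] The left inclusions below hold for all $m$, and the right ones hold if $0\le\beta'\le\beta-\frac1m$:
\begin{gather*}
\Big\{\tfrac{L_\beta}{1-\beta}\ge\theta,\ \tfrac{U_\beta}{1-\beta}\le\omega\Big\}\subseteq\cG_{[\theta,\omega],\beta}\subseteq\Big\{\tfrac{L_{\beta'}}{1-\beta'}\ge\theta,\ \tfrac{U_{\beta'}}{1-\beta'}\le\omega\Big\},\\
\{L_\beta\ge\theta,\ U_0\le\omega\}\subseteq\mathring\cG_{[\theta,\omega],\beta}\subseteq\{L_{\beta'}\ge\theta,\ U_0\le\omega\}.
\end{gather*}
\end{enumerate}
\end{lem}

\begin{proof}
For $w\in[0,1]$ we have $\min(x,t)\le wx+(1-w)t\le\max(x,t)$. The left inequality is an equality if $w=1$ for $x<t$ and $w=0$ for $x>t$; the right one is an equality for the opposite choice. Averaging gives \eqref{dual}, with $t$ a suitable order statistic in the case of equality, and also gives (ii). The rest of (i) follows because each $(\sum_jw_jy_j^2)^{1/2}$ is a seminorm bounded by $\|y\|$, and $w\equiv1-\beta$ is admissible.

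For (iii), $L_\beta/(1-\beta)$ and $U_\beta/(1-\beta)$ are the extreme values of the convex combinations of the $y_j^2$ with weights at most $1/((1-\beta)m)$. Hence they are, respectively, nonincreasing and nondecreasing in $\beta$, and $L_\beta$ is nonincreasing as well. When $\beta m$ is an integer, the extremal $w$ can be taken to be indicators. It remains to compare $\beta$ and $\beta'$ with $\lfloor\beta m\rfloor/m$.
\end{proof}

Write $\KL(Q\|P)$ for relative entropy. Put $h(v):=\frac12(v-1-\ln v)=\KL(\cN(0,v)\|\cN(0,1))$, and let $h_-(v):=h(\min(v,1))$ and $h_+(v):=h(\max(v,1))$.

\begin{lem}\label{lem:rate}
For $a,b>0$ and $\beta$ as in \eqref{I} and \eqref{J},
\begin{equation}\label{sandwich}
h_-(1+a-a_\beta)\le I(\beta,a)\le h_-(a/a_\beta),\qquad h_+(1+b-b_\beta)\le J(\beta,b)\le h_+(b/b_\beta).
\end{equation}
The functions $I,J$ are jointly convex and continuous on $(0,1)\times(0,\infty)$, and $J(0,\cdot)=h_+$. The function $I(\beta,\cdot)$ is strictly decreasing on $(0,a_\beta]$ and zero on $[a_\beta,\infty)$. The function $J(\beta,\cdot)$ is zero on $(0,b_\beta]$ and strictly increasing on $[b_\beta,\infty)$.
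\end{lem}

\begin{proof}
The variables $X=\min(g^2,t)$ and $Y=\max(g^2,t)$ are nondecreasing functions of $g^2$, and $X+Y=g^2+t$. By Chebyshev's association inequality,
\[
\E e^{\lambda X}\,\E e^{\lambda Y}\le e^{\lambda t}(1-2\lambda)^{-1/2}\qquad(-\infty<\lambda<\tfrac12).
\]
For $t=q_\beta^2$ we have $\E X=a_\beta+\beta t$. Applying Jensen's inequality to the factor containing $Y$, we get
\[
\ln\E e^{-\lambda X}\le\lambda(1-a_\beta-\beta t)-\tfrac12\ln(1+2\lambda)\qquad(\lambda\ge0).
\]
For $t=q_{1-\beta}^2$ we have $\E Y=b_\beta+\beta t$, and in the same way
\[
\ln\E e^{\lambda Y}\le-\lambda(1-b_\beta-\beta t)-\tfrac12\ln(1-2\lambda)\qquad(0\le\lambda<\tfrac12).
\]
Optimizing over $\lambda$ gives the lower bounds in \eqref{sandwich}.

For the upper bounds, use the Gibbs inequality $\ln\E e^{f(g)}\ge\E f(\sqrt vg)-h(v)$. By Lemma~\ref{lem:trim}(ii),
\[
\E\min(vg^2,t)\le va_\beta+\beta t\quad\text{and}\quad\E\max(vg^2,t)\ge vb_\beta+\beta t\qquad(t\ge0).
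\]
Take $v=\min(1,a/a_\beta)$ in \eqref{I} and $v=\max(1,b/b_\beta)$ in \eqref{J}.

Finally, $I$ and $J$ are finite-valued suprema of affine functions, so they are convex and are continuous on the open domain. Their zero sets are given by \eqref{sandwich}, and a nonnegative convex function of one variable is strictly monotone on each side of its zero set.
\end{proof}

We shall use the following known results.

\begin{theo}\label{thm:known}
Let $P=\cN(0,\Sigma)$ be a centered Gaussian measure on $\R^m$.
\begin{enumerate}
\item[{\rm(i)}] {\rm(Royen \cite{Roy})} For closed, convex, origin-symmetric sets $C,C'$, one has $P(C\cap C')\ge P(C)P(C')$. Equivalently, the same inequality holds for their complements. The case where $C'$ is a slab is the Khatri--\v Sid\'ak inequality \cite{Kh,Sid}.
\item[{\rm(ii)}] {\rm(Pr\'ekopa \cite{Pre}, Brascamp and Lieb \cite{BL})} Let $\Sigma$ be invertible with $\|\Sigma\|\le K$, and let $C$ be convex with nonempty interior. Under $P(\cdot\,|\,C)$, each coordinate has a log-concave density, and $\Var\Phi\le K\,\E\|\nabla\Phi\|^2$ for every Lipschitz function $\Phi$.
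\end{enumerate}
\end{theo}

We also need the Efron--Stein inequality \cite[Theorem~3.1]{BLM}. Let $r=(r_1,\ldots,r_m)$ have independent entries in $(0,\infty]$, and let $r^{(j)}$ be obtained by replacing $r_j$ with an independent copy $r_j'$. For bounded measurable $\varphi$,
\begin{equation}\label{ES}
\Var\varphi(r)\le\frac12\sum_j\E\big(\varphi(r^{(j)})-\varphi(r)\big)^2=\sum_j\E\Big[\big(\varphi(r^{(j)})-\varphi(r)\big)^2;\ r_j'<r_j\Big].
\end{equation}
Changes of measure will be made through the data processing bound
\begin{equation}\label{entropy}
P(S)\ge\exp\Big(-\frac{\KL(Q\|P)+\ln2}{Q(S)}\Big)\qquad\text{if }Q(S)>0.
\end{equation}
Their parameters will be supplied by the next lemma.

\begin{lem}\label{lem:fix}
Let $G_1,G_2$ be continuous on $[0,\Lambda]\times[0,\tau]$, where $\Lambda,\tau>0$. Assume that $G_1(\Lambda,t)<0$ for all $t$, and that $G_2(\lambda,0)\ge0>G_2(\lambda,\tau)$ for all $\lambda$. Then there is a point $(\lambda,t)$ at which $G_1\le0$, $\lambda G_1=0$ and $G_2=0$.
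\end{lem}

\begin{proof}
Compose $(\lambda,t)\mapsto(\lambda+G_1,t+G_2)$ with the nearest-point projection onto the rectangle, and take a Brouwer fixed point. The hypotheses exclude $\lambda=\Lambda$ and $t=\tau$. Hence $G_1,G_2\le0$ and $\lambda G_1=tG_2=0$. If $t=0$, then $G_2\ge0$ as well.
\end{proof}

\section{Trimmed Sums of Gaussian Vectors with Arbitrary Covariance}\label{sec:comp}

In this section we prove Theorem~\ref{thm:comp}. We first treat covariance matrices of bounded norm. The two tails require different arguments.

\subsection{A lower bound for the lower tail of $L_\beta$}

For independent coordinates one would tilt the measure by $\prod_je^{-\lambda\min(y_j^2,t)}$. This weight is not log-concave, and for dependent coordinates we have no concentration estimate for the tilted measure. Instead, we write each factor as a mixture of indicators of intervals, as in slice sampling, and condition on a random box with \emph{independent} sides. The resulting measure obeys the density bound of the independent case and still concentrates.

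\begin{lem}\label{lem:Q}
Let $P=\cN(0,\Sigma)$ with $\Sigma$ invertible, $\|\Sigma\|\le K$ and $\tr\Sigma\le m$. There are probability measures $Q=Q_{\lambda,t}\ll P$, depending continuously in total variation on $(\lambda,t)\in[0,\infty)^2$, with the following properties.
\begin{enumerate}
\item[{\rm(i)}] $\ln\frac{dQ}{dP}(y)\le-\lambda\sum_j\min(y_j^2,t)-m\ln\E e^{-\lambda\min(g^2,t)}$.
\item[{\rm(ii)}] $\E_Q\,y_j^2\le\Sigma_{jj}$ and $\lambda\,\E_Q\min(y_j^2,t)\le\sqrt{1+2\lambda K}$ for all $j$.
\item[{\rm(iii)}] $\Var_Q\Phi\le K(1+2\lambda K)^{3/2}$ for every $1$-Lipschitz function $\Phi:\R^m\to\R$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $f(z):=e^{-\lambda\min(z^2,t)}$. Let $\mu$ be the probability measure on $(0,\infty]$ with density $2\lambda\rho e^{-\lambda\rho^2}$ on $(0,\sqrt t)$ and mass $e^{-\lambda t}$ at $\infty$. Then $\mu\{\rho\ge|z|\}=f(z)$. Define
\[
p_j(\rho):=P\{|y_j|\le\rho\},\qquad Z_j:=\int p_j\,d\mu=\E_Pf(y_j),\qquad d\nu_j:=Z_j^{-1}p_j\,d\mu.
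\]
Note that
\begin{equation}\label{Z}
Z_j\ge\E_Pe^{-\lambda y_j^2}\ge(1+2\lambda K)^{-1/2}.
\end{equation}
For $r\in(0,\infty]^m$, let $C_r:=\{y:|y_j|\le r_j\text{ for all }j\}$ and $P_r:=P(\cdot\,|\,C_r)$. Set
\[
Q:=\int P_r\ d\nu_1(r_1)\cdots d\nu_m(r_m).
\]
The measure $\mu$ depends continuously on $(\lambda,t)$ in total variation, hence so do the $\nu_j$ and $Q$. The Khatri--\v Sid\'ak inequality gives
\begin{equation}\label{KS}
P(C_r)\ge\prod_jp_j(r_j),\qquad P_r\{|y_j|\le\rho\}\ge p_j(\rho).
\end{equation}

(i) By the first inequality in \eqref{KS},
\[
\frac{dQ}{dP}(y)=\int\frac{\one_{C_r}(y)}{P(C_r)}\prod_j\frac{p_j(r_j)\,d\mu(r_j)}{Z_j}\le\prod_j\frac{f(y_j)}{Z_j}.
\]
The function $v\mapsto-\lambda\min(vg^2,t)$ is convex and nonincreasing. By H\"older's inequality, so is $v\mapsto\ln\E f(\sqrt vg)$. As $\tr\Sigma\le m$, we obtain $\sum_j\ln Z_j\ge m\ln\E f(g)$.

(ii) The first claim follows from the second inequality in \eqref{KS}. The second follows from \eqref{Z} and
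\[
\E_Q\min(y_j^2,t)\le\int\min(\rho^2,t)\,d\nu_j\le Z_j^{-1}\int\min(\rho^2,t)\,d\mu=Z_j^{-1}\int_0^te^{-\lambda u}\,du.
\]

(iii) A subscript $r$ will refer to $P_r$. By Theorem~\ref{thm:known}(ii), $\Var_r\Phi\le K$. Thus $\Var_Q\Phi\le K+\Var\varphi(r)$, where $\varphi(r):=\E_r\Phi$ is bounded by \eqref{KS}. Fix $r$ and write
\[
\tilde p_j(\rho):=P_r\{|y_j|\le\rho\},\qquad c_j(\rho):=\Cov_r\big(\Phi,\one_{\{|y_j|>\rho\}}\big),\qquad
V:=\sum_j\int_0^{\sqrt t}\frac{\rho\,c_j(\rho)^2}{\tilde p_j(\rho)}\,d\rho.
\]
The functions $c_j(\rho)$ and $\rho/\tilde p_j(\rho)\le\rho/p_j(\rho)$ are bounded on $(0,\sqrt t)$, so $V<\infty$.

Lowering $r_j$ to $\rho<r_j$ conditions $P_r$ on $\{|y_j|\le\rho\}$. This changes $\varphi$ by $-c_j(\rho)/\tilde p_j(\rho)$. Therefore, conditionally on $r$, the last sum in \eqref{ES} is at most
\begin{equation}\label{ESV}
\sum_j\int_0^{\sqrt t}\frac{c_j(\rho)^2}{\tilde p_j(\rho)^2}\,\frac{p_j(\rho)\,2\lambda\rho e^{-\lambda\rho^2}}{Z_j}\,d\rho\le2\lambda\sqrt{1+2\lambda K}\;V,
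\end{equation}
where we used \eqref{Z} and \eqref{KS}. To bound $V$, consider the Lipschitz function
\[
\Psi(y):=\sum_j\int_0^{\sqrt t}\frac{\rho\,c_j(\rho)}{\tilde p_j(\rho)}\,\one_{\{|y_j|>\rho\}}\,d\rho.
\]
By Fubini's theorem, $\Cov_r(\Phi,\Psi)=V$. The density of $y_j$ under $P_r$ is even and log-concave. Hence the density $\tilde p_j'$ of $|y_j|$ is nonincreasing, and $\rho\,\tilde p_j'(\rho)\le\tilde p_j(\rho)$. It follows that
\[
\E_r\|\nabla\Psi\|^2=\sum_j\int_0^{\sqrt t}\frac{\rho^2c_j(\rho)^2}{\tilde p_j(\rho)^2}\,\tilde p_j'(\rho)\,d\rho\le V.
\]
Theorem~\ref{thm:known}(ii) now gives $V^2\le\Var_r\Phi\cdot\Var_r\Psi\le K^2V$, so $V\le K^2$. By \eqref{ES} and \eqref{ESV},
\[
\Var_Q\Phi\le K+2\lambda K^2\sqrt{1+2\lambda K}\le K(1+2\lambda K)^{3/2}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:lower}
Let $0<\beta<1$, $a>0$, $K\ge1$ and $0<\kappa<1$. If $m$ is large enough in terms of these four numbers, then every $y\sim\cN(0,\Sigma)$ in $\R^m$ with $\|\Sigma\|\le K$ and $\tr\Sigma\le m$ satisfies
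\[
\PP\{L_\beta(y)\le a+2\kappa\}\ge\exp\Big(-\frac{mI(\beta,a)+\ln2}{1-\kappa}\Big).
\]
\end{prop}

\begin{proof}
The event is closed. Replacing $\Sigma$ by $(1-\zeta)\Sigma+\zeta\,\mathrm{Id}$ and letting $\zeta\to0^+$, we may therefore assume that $\Sigma$ is invertible. Put $\tau:=2/\beta$ and choose $\Lambda=\Lambda(a,K)$ with $\sqrt{1+2\Lambda K}<a\Lambda$.

Let $X:=y_j^2$, where $y\sim Q_{\lambda,t}$ and $j$ is an independent uniform index. Then $X$ has no atoms, and $\E X\le1$ by Lemma~\ref{lem:Q}(ii). The functions
\[
G_1(\lambda,t):=\E\min(X,t)-\beta t-a,\qquad G_2(\lambda,t):=\PP\{X>t\}-\beta
\]
are continuous. Lemma~\ref{lem:Q}(ii) gives $G_1(\Lambda,t)<0$. Also $G_2(\lambda,0)=1-\beta>0$ and $G_2(\lambda,\tau)\le1/\tau-\beta<0$. Fix a point $(\lambda,t)$ as in Lemma~\ref{lem:fix}, and let $Q=Q_{\lambda,t}$. Since $\lambda G_1=0$, Lemma~\ref{lem:Q}(i) yields
\begin{equation}\label{KLQ}
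\KL(Q\|P)\le m\Big(-\lambda(a+\beta t)-\ln\E e^{-\lambda\min(g^2,t)}\Big)\le mI(\beta,a).
\end{equation}

Let $H(u):=\frac1m\sum_j\min(y_j^2,u)-\beta u$. This function is concave and $1$-Lipschitz in $u$, and $H(0)=0$. Since $G_2=0$ and $G_1\le0$, Lemma~\ref{lem:trim}(ii) shows that $\E_QH(u)\le a$ for every $u\ge0$. Moreover, $\E_QH(\tau)\le1-\beta\tau=-1$.

For $u\le\tau$, $H(u)$ is $2\sqrt{\tau/m}$-Lipschitz in $y$. So $\Var_QH(u)\le4\tau K(1+2\Lambda K)^{3/2}/m$. Take a finite $\kappa$-net of $[0,\tau]$ containing $\tau$. For large $m$, Chebyshev's inequality shows that, with $Q$-probability at least $1-\kappa$, we have $H\le\E_QH+\kappa$ on the net. On this event $H\le a+2\kappa$ on $[0,\tau]$. Also $H(\tau)<0$, so $H<0$ on $[\tau,\infty)$ by concavity. By \eqref{dual}, $Q\{L_\beta\le a+2\kappa\}\ge1-\kappa$. Now apply \eqref{entropy} and \eqref{KLQ}.
\end{proof}

\subsection{A lower bound for the upper tail of $U_\beta$}

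Here we split the coordinates into blocks of fixed size, inside which they are almost independent. Different blocks may be strongly dependent, but the Gaussian correlation inequality shows that this can only help. We first construct a one-dimensional tilt.

\begin{lem}\label{lem:W}
For $0\le\beta<1$ and $b>0$ there is a random variable $W$ with $\E W^4<\infty$, whose law has relative entropy at most $J(\beta,b)$ with respect to $\cN(0,1)$, and which satisfies $\E\max(W^2,u)-\beta u\ge b$ for all $u\ge0$.
\end{lem}

\begin{proof}
Choose $0<\Lambda<\frac12$ with $-(1-\beta)\ln(1-2\Lambda)>b$. For $0\le\lambda\le\Lambda$ and $t\ge0$, let $W$ have density proportional to $e^{\lambda\max(z^2,t)}$ with respect to $\cN(0,1)$. All its moments are finite, and its relative entropy is
\begin{equation}\label{KLW}
\lambda\,\E\max(W^2,t)-\ln\E e^{\lambda\max(g^2,t)}\ge0.
\end{equation}
Put $G_1:=b+\beta t-\E\max(W^2,t)$ and $G_2:=\beta-\PP\{W^2\le t\}$. At $\lambda=\Lambda$, \eqref{KLW} gives $\E\max(W^2,t)\ge-\ln(1-2\Lambda)$, whence
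\[
G_1(\Lambda,t)\le b-(1-\beta)\E\max(W^2,t)<0.
\]
Next, $G_2(\lambda,0)=\beta\ge0$. Since $\PP\{W^2>t\}\le\E[e^{\Lambda g^2};g^2>t]\to0$ as $t\to\infty$, some $\tau$ satisfies $G_2(\lambda,\tau)<0$ for all $\lambda\le\Lambda$.

At the point given by Lemma~\ref{lem:fix}, the identity $\lambda G_1=0$ shows that \eqref{KLW} is at most $J(\beta,b)$. The last claim follows from $G_2=0$, $G_1\le0$ and Lemma~\ref{lem:trim}(ii).
\end{proof}

\begin{prop}\label{prop:upper}
Let $0\le\beta<1$, $b,\eta>0$ and $K\ge1$. If $m$ is large enough in terms of these four numbers, then every $y\sim\cN(0,\Sigma)$ in $\R^m$ with $\|\Sigma\|\le K$ and $\tr\Sigma=m$ satisfies $\PP\{U_\beta(y)>b\}\ge e^{-(J(\beta,b)+\eta)m}$.
\end{prop}

\begin{proof}
Choose $0<\kappa<1$ so small that $b':=b/(1-\kappa)^3$ satisfies $J(\beta,b')<J(\beta,b)+\eta$. Put $b'':=(1-\kappa)^2b'=b/(1-\kappa)$. Below, $U_\beta$ of a vector is always normalized by the number of its own coordinates.

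\emph{Step 1: an independent block.} Let $W_1,\ldots,W_M$ be independent copies of the variable in Lemma~\ref{lem:W} for $b'$. Let $v\in[0,K]^M$ have mean $\bar v\ge1-\kappa$, and set $H(u):=\frac1M\sum_i\max(v_iW_i^2,u)-\beta u$. By convexity,
\[
\E H(u)\ge\E\max(\bar vW^2,u)-\beta u\ge\bar vb'\ge(1-\kappa)b'>b''.
\]
Also $\Var H(u)\le K^2\E W^4/M$, the function $H$ is $1$-Lipschitz, and $H(u)\ge(1-\beta)u$. Apply Chebyshev's inequality on a fine finite net of $[0,b'/(1-\beta)]$. It shows that $\PP\{\min_uH(u)>b''\}\to1$ as $M\to\infty$, uniformly in $v$.

Now use \eqref{dual}, and apply \eqref{entropy} to the laws of $(W_i)$ and of a standard Gaussian vector. For all large $M$ and all such $v$, we obtain
\begin{equation}\label{block}
\PP\{U_\beta(z)>b''\}>e^{-(J(\beta,b)+\eta)M}\qquad\text{for }z\sim\cN(0,\Gamma),
\end{equation}
where $\Gamma=\mathrm{diag}(v)$. Fix such an $M$ with $K/(M\kappa^2)\le\kappa/2$.

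\emph{Step 2: almost independent blocks.} The left side of \eqref{block} is the probability of an open set, so it is lower semicontinuous in the covariance matrix $\Gamma$. The admissible $v$ form a compact set. Hence there is $\zeta>0$ such that \eqref{block} holds for every covariance matrix $\Gamma$ with an admissible diagonal and off-diagonal entries in $[-\zeta,\zeta]$. Call an $M$-subset $S$ of $\{1,\ldots,m\}$ \emph{good} if the covariance of $y_S$ is of this form.

Let $S$ be a uniformly random $M$-subset. The average of $\Sigma_{jj}$ over $S$ has mean $1$ and variance at most $\frac1{Mm}\sum_j\Sigma_{jj}^2\le K/M$. Moreover, $\sum_{i\ne j}\Sigma_{ij}^2\le\tr\Sigma^2\le Km$. Therefore
\[
\PP\{S\text{ is not good}\}\le\frac{K}{M\kappa^2}+\frac{M^2K}{(m-1)\zeta^2}\le\frac\kappa2+o(1).
\]
Cut a random permutation into $\lfloor m/M\rfloor$ blocks of length $M$ and take expectations. For large $m$ this produces disjoint good sets $S_1,\ldots,S_N$ with $(1-\kappa)m\le NM\le m$.

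\emph{Step 3: joining the blocks.} The functions $u_l(y):=U_\beta(y_{S_l})$ and their sums are even and convex. By Theorem~\ref{thm:known}(i), for $l\ge2$,
\[
\PP\{u_1+\cdots+u_l>lb''\}\ge\PP\{u_1+\cdots+u_{l-1}>(l-1)b''\}\;\PP\{u_l>b''\}.
\]
By induction and \eqref{block}, $\sum_lu_l>Nb''$ with probability at least $e^{-(J(\beta,b)+\eta)m}$. Each term $\max(y_j^2,t)-\beta t$ in \eqref{dual} is nonnegative, so $mU_\beta(y)\ge M\sum_lu_l$. On the event just obtained, this exceeds $MNb''\ge mb$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp}}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
(i) Choose $0<a'<a$ and then $0<\kappa<1$ so that
\[
\sqrt{a'+2\kappa}+\kappa<\sqrt a,\qquad \frac{I(\beta,a')}{1-\kappa}<I(\beta,a)+\frac\eta3.
\]
Choose $K\ge1$ with $\PP\{|g|\le\kappa\}^{1/K}\ge e^{-\eta/3}$. Write $y=y'+y''$, where $y''$ is the projection of $y$ onto the eigenspaces of its covariance with eigenvalue larger than $K$. The two parts are independent.

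We have $\|y''\|^2=\sum_{i\le d}\sigma_i^2g_i^2$ with i.i.d.\ standard normal $g_i$, where $d\le m/K$ and $\sum_i\sigma_i^2\le m$. Requiring all $|g_i|\le\kappa$ gives $\PP\{\|y''\|\le\kappa\sqrt m\}\ge e^{-\eta m/3}$. Proposition~\ref{prop:lower} applies to $y'$ and $a'$. Since $\sqrt{L_\beta(y)}\le\sqrt{L_\beta(y')}+\|y''\|/\sqrt m$, multiplying the two probabilities proves (i).

(ii) By scaling, we may assume that the covariance $\Sigma$ has trace $m$. Let $K:=\max\{1,b/((1-\beta)\eta)\}$. If $\|\Sigma\|\le K$, use Proposition~\ref{prop:upper}. Otherwise, Lemma~\ref{lem:trim}(i) and projection onto a top eigenvector give
\[
\PP\{U_\beta(y)>b\}\ge\PP\{(1-\beta)Kg^2>bm\}\ge\PP\{g^2>\eta m\}\ge e^{-\eta m}
\]
for large $m$.

Finally, let $y$ be standard Gaussian. By \eqref{dual}, for every $t\ge0$ the two events imply $\sum_j\min(y_j^2,t)<m(a+\beta t)$ and $\sum_j\max(y_j^2,t)>m(b+\beta t)$, respectively. Apply Chernoff's bound and optimize over $\lambda$ and $t$.
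\end{proof}

\section{Random Maps under Arbitrary Erasure of Coordinates}\label{sec:maps}

In this section we pass from Gaussian vectors to general random maps and prove the two main theorems.

\subsection{Approximating a random map by a matrix}

At a random location and scale, a random map which rarely stretches a given pair is almost linear. The idea of finding approximate midpoints by averaging over scales comes from the affine approximation of Lipschitz maps; see \cite{BJLPS}. We need a version without regularity, in which the failure probability grows by only a polynomial factor.

\begin{lem}\label{lem:lin}
Let $\ell,\delta>0$, and let $F:\R^n\to\R^m$ be a random map with $\PP\{\|F(p)-F(q)\|>\ell\|p-q\|\}\le\delta$ for all $p,q$. There are a random pair $(x,\rho)\in\R^n\times(0,1)$, independent of $F$, and a random matrix $B$ such that $D(z):=(F(x+\rho z)-F(x))/\rho$ satisfies
\[
\PP\{\|D(z)-Bz\|>\ell\kappa_n\}\le17n^5\delta\quad\text{for every unit vector }z,\qquad\kappa_n:=\frac{3\log_2n+4}{\sqrt n}.
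\]
\end{lem}

\begin{proof}
We may take $\ell=1$. Let $x\sim\cN(0,\sigma^2\mathrm{Id})$, and let $\rho$ be uniform on $\{2^{-1},\ldots,2^{-N}\}$, with $x,\rho,F$ independent and $2\sqrt n/\sigma+1/N\le\delta$. The map $D$ satisfies the same hypothesis as $F$, and $D(0)=0$.

We claim that, whenever $\|p\|,\|q\|\le\sqrt n$,
\begin{equation}\label{mid}
\Big\|D\Big(\frac{p+q}2\Big)-\frac{D(p)+D(q)}2\Big\|\le\frac1{\sqrt n}\qquad\text{with probability at least }1-5n^2\delta.
\end{equation}
Assume $p\ne q$, put $c:=(p+q)/2$, and define
\[
\Delta_1:=\frac{D(c)-D(p)}{\|c-p\|},\qquad\Delta_2:=\frac{D(q)-D(c)}{\|q-c\|},\qquad\Delta_0:=\frac{D(q)-D(p)}{\|q-p\|}=\frac{\Delta_1+\Delta_2}2.
\]
These are difference quotients of $F$, with base point $x+\rho p$ or $x+\rho c$, and with increment $\rho(q-p)/2$ or $\rho(q-p)$. Given $\rho$, either base point has law within total variation distance $\sqrt n/\sigma$ of the law of $x$. The laws of $\rho$ and $\rho/2$ are at distance $1/N$. Hence the laws of $\Delta_1$ and $\Delta_2$ are within $\delta$ of the law of $\Delta_0$.

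Let $\chi(v):=\min(\|v\|^2,1)$ and $S:=\{\|\Delta_1\|\le1,\ \|\Delta_2\|\le1\}$, so that $\PP(S^c)\le2\delta$. The parallelogram law gives
\[
\tfrac14\|\Delta_1-\Delta_2\|^2\,\one_S\le\tfrac12\chi(\Delta_1)+\tfrac12\chi(\Delta_2)-\chi(\Delta_0)+\one_{S^c}.
\]
The right side has expectation at most $3\delta$. Thus $\PP\{\|\Delta_1-\Delta_2\|>2/n\}\le3n^2\delta+2\delta$. The norm in \eqref{mid} equals $\frac14\|p-q\|\,\|\Delta_1-\Delta_2\|$, which proves the claim.

Define $B$ by $Be_j:=\big(D(\sqrt ne_j)-D(-\sqrt ne_j)\big)/(2\sqrt n)$, and choose an integer $d$ with $n^3\le2^d<2n^3$. A unit vector $z$ lies in the convex hull of the vertices $\pm\sqrt ne_j$. We use Maurey's sampling argument: the average of $2^d$ independent random vertices with mean $z$ has mean square distance at most $n/2^d$ from $z$. So there is a fixed average $z'$ of $2^d$ vertices with $\|z-z'\|\le1/n$. It is obtained from the vertices through a binary tree of depth $d$ with $2^d-1$ midpoints.

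Require \eqref{mid} at these midpoints and for the $n$ pairs $\pm\sqrt ne_j$. Require also that $\|Be_j\|\le1$ for all $j$, and that $\|D(z)-D(z')\|\le1/n$. The total failure probability is at most
\[
3n^3\cdot5n^2\delta+(n+1)\delta\le17n^5\delta.
\]
When all requirements hold, $\|D(v)-Bv\|\le n^{-1/2}$ at every vertex $v$, and each level of the tree adds at most $n^{-1/2}$. Hence $\|D(z')-Bz'\|\le(d+1)n^{-1/2}$. Since $\|B\|\le\sqrt n$, we conclude that $\|D(z)-Bz\|\le(d+3)n^{-1/2}\le\kappa_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}

For given $\theta,\omega$, write
\[
\phi_\beta(s):=I(\beta,(1-\beta)\theta/s),\qquad\psi_\beta(s):=J(\beta,(1-\beta)\omega/s).
\]
In the ringed case these symbols stand for $I(\beta,\theta/s)$ and $J(0,\omega/s)$, and we omit the rings on $R$ and $R^*$. By Lemma~\ref{lem:rate}, both functions are continuous. The first is nondecreasing and vanishes for small $s$; the second is nonincreasing and vanishes for large $s$. They therefore agree at some $s_*>0$, and
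\begin{equation}\label{balance}
\min\{\phi_\beta(s),\psi_\beta(s)\}\le R^*_\beta=\phi_\beta(s_*)=\psi_\beta(s_*)\le\max\{\phi_\beta(s),\psi_\beta(s)\}\qquad(s>0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
The vector $Ax_0$ is standard Gaussian. By the left inclusions in Lemma~\ref{lem:trim}(iii) and the last assertion of Theorem~\ref{thm:comp},
\begin{equation}\label{chernoff}
\PP\{\sqrt sAx_0\notin\cG_{[\theta,\omega],\beta}\}\le e^{-\phi_\beta(s)m}+e^{-\psi_\beta(s)m}.
\end{equation}
Taking $s=1$ and $s=s_*$ gives the two upper bounds. For any $0<\beta'<\beta$, the right inclusions and Theorem~\ref{thm:comp} give $\PP(\Omega^c_{[\theta,\omega],\beta})\ge e^{-(R_{\beta'}+o(1))m}$. Letting $\beta'\uparrow\beta$ completes the proof of (i).

It remains to bound $\delta_{m,n}$ from below. Restriction to a subspace shows that $\delta_{m,n}$ is nondecreasing in $n$, so we may assume $n\le m^2$ while keeping $n/m\to\infty$. Fix $0<\beta'<\beta$, $0<a<(1-\beta')\theta$ and $b>(1-\beta')\omega$.

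Let $\delta>\delta_{m,n}$, and let $F$ fail on each pair with probability at most $\delta$. Every vector in $\cG_{[\theta,\omega],\beta}$ has norm at most $\sqrt{\omega m}$. So Lemma~\ref{lem:lin} applies with $\ell=\sqrt{\omega m}$. For each unit vector $z$ we also have $\PP\{D(z)\notin\cG_{[\theta,\omega],\beta}\}\le\delta$. By Lemma~\ref{lem:trim}, for large $m$ and with probability at least $1-18n^5\delta$,
\[
\sqrt{L_{\beta'}(Bz)}\ge\sqrt{(1-\beta')\theta}-\kappa_n\sqrt\omega,\qquad\sqrt{U_{\beta'}(Bz)}\le\sqrt{(1-\beta')\omega}+\kappa_n\sqrt\omega.
\]

As in \cite{KMN}, we test the matrix on a random direction. Let $\xi\sim\cN(0,\frac1n\mathrm{Id})$ be independent of everything else, and take $z=\xi/\|\xi\|$. For fixed $0<\zeta<1$, the bound from the introduction gives $\PP\{|\|\xi\|^2-1|>\zeta\}\le2e^{-\zeta^2n/12}$. Choose $\zeta$ small in terms of $a,b,\beta',\theta,\omega$. Since $\kappa_n\to0$, homogeneity gives, for large $m$,
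\begin{equation}\label{test}
\PP\{L_{\beta'}(B\xi)<a\ \text{ or }\ U_{\beta'}(B\xi)>b\}\le18n^5\delta+2e^{-\zeta^2n/12}.
\end{equation}
By Fubini's theorem, \eqref{test} holds for some deterministic matrix $B$.

For this $B$, the vector $y:=B\xi/\sqrt{s_*}$ is centered Gaussian. Apply part (i) of Theorem~\ref{thm:comp} if $\E\|y\|^2\le m$, and part (ii) otherwise. In either case the left side of \eqref{test} is at least
\[
\exp\Big(-m\big(\max\{I(\beta',a/s_*),\,J(\beta',b/s_*)\}+o(1)\big)\Big),
\]
where $o(1)$ does not depend on $B$. Let $\delta\downarrow\delta_{m,n}$. Since $n/m\to\infty$ and $n\le m^2$, we obtain
\[
\limsup\Big(-\frac1m\ln\delta_{m,n}\Big)\le\max\{I(\beta',a/s_*),\,J(\beta',b/s_*)\}.
\]
Now let $\beta'\to\beta$, $a\to(1-\beta)\theta$ and $b\to(1-\beta)\omega$. By continuity and \eqref{balance}, the right side tends to $R^*_\beta$.

In the ringed case, use the second line of Lemma~\ref{lem:trim}(iii). The factors $1-\beta'$ and $1-\beta$ disappear, and $U_{\beta'}$ and $J(\beta',\cdot)$ become $U_0$ and $J(0,\cdot)$. The argument is otherwise unchanged.
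\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratio}}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
We treat both normalizations together, with $\theta=1-\epsilon$ and $\omega=1+\epsilon$.

\emph{Existence of the roots.} The function $R_\beta$ is continuous in $\beta\in(0,1)$. So is $R^*_\beta$, since by \eqref{balance} it is both a supremum and an infimum of continuous functions. As $\beta\to0^+$, we have $a_\beta,b_\beta\to1$, and \eqref{sandwich} gives
\[
R^*_\beta\ge R_\beta\longrightarrow\min\{h(1-\epsilon),h(1+\epsilon)\}\ge\frac{\epsilon^2}4-\frac{\epsilon^3}6>E_{\epsilon,\alpha}.
\]
As $\beta\to1^-$, we have $a_\beta/(1-\beta)\le q_\beta^2\to0$ and $b_\beta/(1-\beta)\ge q_{1-\beta}^2\to\infty$. For fixed $s$, therefore, $\phi_\beta(s)=0$ when $\beta$ is close to $1$. The same holds for $\psi_\beta(s)$ in the unringed case. In the ringed case $\psi_\beta(s)$ does not depend on $\beta$, and it vanishes at $s=\omega$. By \eqref{balance} with $s=\omega$, we get $R_\beta=R^*_\beta=0$ for $\beta$ close to $1$. Thus both equations in \eqref{roots} have solutions.

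\emph{Uniqueness.} Being convex in $\beta$ and zero near $1$, the function $\phi_\beta(s)$ is nonincreasing in $\beta$, and strictly decreasing while positive. So is $\psi_\beta(s)$ in the unringed case. In the ringed case $\psi_\beta(1)=h(1+\epsilon)>E_{\epsilon,\alpha}$. Hence $R_\beta$ and $R_\beta^*$ are nonincreasing, and the first equation has only one solution.

Suppose that $R^*_\beta>0$ and $0<\beta'<\beta$, and let $s_*$ be the balancing point for $\beta$. Then $\phi_{\beta'}(s_*)>R^*_\beta$ and $\psi_{\beta'}(s_*)\ge R^*_\beta$. Decreasing $s_*$ slightly makes both inequalities strict, by Lemma~\ref{lem:rate}. So $R^*_{\beta'}>R^*_\beta$, and the second solution is also unique.

By Theorem~\ref{thm:exp}(i), the condition defining $\beta^{\max}_{\epsilon,\alpha}$ holds if $R_\beta\ge E_{\epsilon,\alpha}$, and fails for large $m$ otherwise. Theorem~\ref{thm:exp}(ii) gives the same statement for $\beta^{\opt}_{\epsilon,\alpha}$ and $R^*_\beta$. This proves \eqref{roots}.

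\emph{Asymptotics.} As $\beta\to0^+$, the Gaussian tail estimate gives $\beta\sim\sqrt{2/\pi}\,q_\beta^{-1}e^{-q_\beta^2/2}$. Hence $1-a_\beta\sim\beta q_\beta^2\sim2\beta\ln\frac1\beta$. Also $1-\beta\le b_\beta\le1$. Fix $c>0$ and $x\ge0$, and let $\beta=c\epsilon/\ln\frac1\epsilon$. Then
\[
\beta=o(\epsilon),\qquad a_\beta=1-2c\epsilon+o(\epsilon),\qquad b_\beta=1+o(\epsilon).
\]
Since $h(1+u)\sim u^2/4$ as $u\to0$, the two sides of \eqref{sandwich} agree to leading order. In both normalizations,
\[
\phi_\beta(1+x\epsilon)=\frac{\epsilon^2}4\big((1+x-2c)_+^2+o(1)\big),\qquad\psi_\beta(1+x\epsilon)=\frac{\epsilon^2}4\big((1-x)_+^2+o(1)\big).
\]
Take first $x=0$, and then $x=c$ together with \eqref{balance}. This gives
\begin{equation}\label{Rasymp}
R_\beta=\frac{\epsilon^2}4\big((1-2c)_+^2+o(1)\big),\qquad R^*_\beta=\frac{\epsilon^2}4\big((1-c)_+^2+o(1)\big).
\end{equation}
We have $E_{\epsilon,\alpha}\sim\alpha\epsilon^2/4$. So, for small $\epsilon$, $R_\beta-E_{\epsilon,\alpha}$ is positive if $2c<1-\sqrt\alpha$ and negative if $2c>1-\sqrt\alpha$. The same holds for $R^*_\beta-E_{\epsilon,\alpha}$ with $c$ in place of $2c$. Monotonicity in $\beta$ now yields \eqref{asymp}.
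\end{proof}

\section{Proofs of Corollaries}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:JL}]
By Lemma~\ref{lem:rate}, $R^*>0$ exactly when some $s>0$ satisfies $(1-\beta)\theta<sa_\beta$ and $(1-\beta)\omega>sb_\beta$. This means $\omega/\theta>b_\beta/a_\beta$. In that case Theorem~\ref{thm:exp}(ii) gives $m(\delta)\le\lceil\ln(2/\delta)/R^*\rceil$.

For the lower bound, we first check that $m(\delta)\to\infty$. For fixed $m$, a volume comparison gives an $n$ such that no $n$ points of $\R^m$ have all their mutual distances in $[\sqrt{2\theta m},\sqrt{2\omega m}]$. Every map then fails on some pair among $e_1,\ldots,e_n$, so $\delta_{m,n}\ge n^{-2}$. Thus $m(\delta)\to\infty$ as $\delta\to0^+$. Whenever $m=m(\delta)$ is finite, \eqref{optexp} gives $\delta\ge\delta_{m,m^2}=e^{-(R^*+o(1))m}$. This proves the stated limit.

For $N$ points, \eqref{chernoff} and a union bound show that $B=\sqrt{s_*}A$ fails with probability at most $N(N-1)e^{-R^*m}<1$. The last assertion is \eqref{Rasymp}.
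\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
Use Lemma~\ref{lem:trim}(iii) with $\omega=\infty$, Theorem~\ref{thm:comp} and the continuity of $I$, as in the proof of Theorem~\ref{thm:exp}(i). They show that $\PP(\Omega^c_{[\theta,\infty],\beta})$ is at most $e^{-\phi_\beta(1)m}$ for every $m$, and equals $e^{-(\phi_\beta(1)+o(1))m}$. So it is at most $e^{-\alpha m}$ for all $m$ if and only if $\phi_\beta(1)\ge\alpha$. Taking $\theta=0$ instead gives the criterion $\psi_\beta(1)\ge\alpha$ for the interval $[0,\omega]$. Both arguments apply to either normalization. The four values now follow from the zero sets in Lemma~\ref{lem:rate}.
\end{proof}

\end{document}
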